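# On the shapes for which set optimization problems reduce to finitely many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Gerlach showed that a set optimization problem whose values are balls in $\mathbb{R}^m$ is, for the set less order relation and the componentwise ordering, equivalent to a multiobjective problem with $2m$ objectives. We ask for which other families of compact shapes, placed at arbitrary positions, such a reduction exists. The objectives may be arbitrary functions of the image set, and the ordering cone is closed, convex, pointed and solid. For semialgebraic families of convex shapes and the l-less, u-less and set less order relations, we prove that a reduction exists if and only if finitely many support function values already give one. The same holds for every family of convex shapes if the objectives are quasiconvex in the position. An example shows that the two restrictions cannot both be dropped. For strictly convex shapes and the componentwise ordering, either the bounding box gives a reduction or no finite number of objectives does, and we determine the least number exactly. For the set less order relation and balls of at least two radii it is $2m$. We also characterize the reducible finite families of possibly nonconvex shapes, and we extend the theorem on balls to coordinatewise scalings of any compact set.

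**Key Words:** Set optimization, Set approach, Vectorization, Order dimension, Test instances

**Mathematics subject classifications (MSC 2010):** 06A06, 49J53, 52A20, 90C29

## 1 Introduction

In the set approach to set optimization, feasible points are judged by comparing their image sets. Even one such comparison may involve infinitely many inequalities. It is therefore useful to know when a class of set optimization problems can be replaced exactly by multiobjective problems with finitely many objectives. The solvers and the test instances of multiobjective optimization then carry over.

For convex images Jahn [7] gave an equivalent vector problem with infinitely many objectives, namely the extremal values of all positive linear functionals. For two given polytopes finitely many functionals suffice, but they depend on the polytopes [8]. Eichfelder and Gerlach [2] found exact finite reductions for translates of a fixed set, for boxes and, as their main result, for balls under the set less order relation. They also set the goal of separating the reducible problems from the others. Later work provides error bounds for discretizations of Jahn's problem [4], a scheme with additional variables which is exact for several classes of maps [3], and applications of the reduction for boxes to robust learning [5]. The exactness results in these papers are sufficient conditions. Lower bounds are known for linear scores representing a polyhedral cone order, see Karzand [10]. For nonlinear objectives the relevant notion is the order dimension of Dushnik and Miller [1], which has been studied for inclusion orders of geometric figures [12].

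We consider maps $F(x)=\{c(x)\}+K(x)$, where the position $c(x)\in\mathbb{R}^m$ is unrestricted and $K(x)$ belongs to a given family $\mathcal K$ of compact sets, called shapes. As in [2], one formula for the objectives has to work for all such problems. The ordering cone is closed, convex, pointed and solid. Our results are the following.

- **Convex shapes.** If $\mathcal K$ is a semialgebraic family of convex shapes, or more generally one definable in an o-minimal structure, then a reduction exists if and only if finitely many of Jahn's objectives give one. There is then a unique smallest set of normalized functionals that suffices. For reductions which are quasiconvex in the position, this holds for every family of convex shapes (Theorem 3.9). Without either restriction it is false (Example 3.10).
- **Strictly convex shapes.** For any family of strictly convex shapes and the cone $\mathbb{R}^m_+$, either the bounding box gives a reduction or there is none. For the set less order relation the least number of objectives is then $m$ plus the number of coordinates in which the width of the shapes varies (Theorem 3.12). Thus the number $2m$ in [2] is optimal as soon as two radii occur.
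- **Nonconvex shapes.** A finite family of compact shapes is reducible if and only if certain comparison sets are convex polyhedra (Theorem 3.5). For the set less order relation and the cone $\mathbb{R}^m_+$, the theorem of [2] extends from balls to all coordinatewise scalings of an arbitrary compact set (Theorem 3.15).

For general infinite families of nonconvex shapes we obtain necessary conditions only. Our lower bounds do not concern reformulations with additional variables, such as the one in [3].

Section 2 fixes the notation, recalls the two results we build on, and defines reductions. Section 3 treats compact, convex and strictly convex shapes in turn. In Section 4 we derive test instances.

## 2 Basic notions of vector and set optimization

We equip $\mathbb{R}^m$ with the Euclidean inner product and norm. We write $\mathbb{B}$ for the closed unit ball, $d_H$ for the Hausdorff distance, and $A+y$ for $A+\{y\}$. Inequalities between vectors are componentwise.

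The ordering cone $C\subset\mathbb{R}^m$ is closed, convex and pointed and has nonempty interior. Its dual cone is $C^\star$. We fix $e$ with $e+\mathbb{B}\subset C$ and put
$$\Lambda:=\{\ell\in C^\star\mid\langle\ell,e\rangle=1\}.$$
This set is compact, and every nonzero element of $C^\star$ has exactly one positive multiple in it. For $C=\mathbb{R}^m_+$ we take for $e$ the all-one vector $1_m$. Then $\Lambda$ is the convex hull of the unit vectors $e^1,\dots,e^m$.

For nonempty compact sets $A,B$, the l-less, u-less and set less order relations are
$$A\preccurlyeq^l B:\Leftrightarrow B\subset A+C,\qquad A\preccurlyeq^u B:\Leftrightarrow A\subset B-C,\qquad A\preccurlyeq^s B:\Leftrightarrow A\preccurlyeq^l B\text{ and }A\preccurlyeq^u B.$$
Unless it is specified, $\star\in\{l,u,s\}$ is arbitrary but fixed, and $\preccurlyeq$ stands for $\preccurlyeq^\star$. This relation is reflexive, transitive and invariant under common translations. The choice of $e$ gives
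$$d_H(A,B)\le\varepsilon\ \Rightarrow\ A\preccurlyeq B+\varepsilon e.\tag{1}$$

Let $S$ be a nonempty set and let $F\colon S\rightrightarrows\mathbb{R}^m$ have nonempty compact values. A point $\bar x\in S$ is a minimal solution of
$$\min_{x\in S}F(x)\tag{SOP}$$
if $F(x)\preccurlyeq F(\bar x)$ with $x\in S$ implies $F(\bar x)\preccurlyeq F(x)$. For $f\colon S\to\mathbb{R}^k$, it is an efficient solution of $\min_{x\in S}f(x)$ if $f(x)\le f(\bar x)$ with $x\in S$ implies $f(x)=f(\bar x)$.

The extremal values of a compact set $A$ are $\alpha_A(\ell):=\min_{y\in A}\langle\ell,y\rangle$ and $\omega_A(\ell):=\max_{y\in A}\langle\ell,y\rangle$.

**Theorem 2.1.** *[7, Theorem 2.1] Let $A,B$ be nonempty and compact. Then $A\preccurlyeq^lB$ implies $\alpha_A\le\alpha_B$ on $\Lambda$, and $A\preccurlyeq^uB$ implies $\omega_A\le\omega_B$ on $\Lambda$. If $A$ and $B$ are convex, both implications are equivalences.*

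For a finite nonempty set $L\subset\Lambda$, let $E_L(A)$ be the vector with the entries $\alpha_A(\ell)$, $\ell\in L$, if $\star=l$. It has the entries $\omega_A(\ell)$ if $\star=u$, and both kinds of entries if $\star=s$. For $C=\mathbb{R}^m_+$ we abbreviate $E:=E_{\{e^1,\dots,e^m\}}$. If $\star=s$, then $E(A)$ consists of the lower and the upper corner of the bounding box of $A$.

**Theorem 2.2.** *[2, Theorem 3.22] Let $C=\mathbb{R}^m_+$, $\star=s$, $S\subset\mathbb{R}^n$, and $F(x)=\{c(x)\}+r(x)\mathbb{B}$ with $c\colon S\to\mathbb{R}^m$ and $r\colon S\to\mathbb{R}_+$. Then the minimal solutions of* (SOP) *are the efficient solutions for the $2m$ objectives $c_i(x)\pm r(x)$, that is, of $\min_{x\in S}E(F(x))$.*

From now on $\mathcal K$ is a nonempty family of nonempty compact subsets of $\mathbb{R}^m$, and $\mathcal A:=\{K+y\mid K\in\mathcal K,\ y\in\mathbb{R}^m\}$.

**Definition 2.3.** A map $\varphi\colon\mathcal A\to\mathbb{R}^k$ is a *reduction* for $\mathcal K$ if, for every $S$ and every $F$ with values in $\mathcal A$, the minimal solutions of (SOP) are exactly the efficient solutions of $\min_{x\in S}\varphi(F(x))$. The least possible $k$ is denoted by $\kappa^\star(\mathcal K)$, with $\kappa^\star(\mathcal K):=\infty$ if there is no reduction. A reduction is *quasiconvex* if $y\mapsto\varphi_t(K+y)$ is quasiconvex for all $K\in\mathcal K$ and all $t\in\{1,\dots,k\}$.

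No continuity or measurability of $\varphi$ is required. It matters that $\varphi$ does not depend on the problem, since for a single problem the indicator function of the nonminimal points would serve as the only objective whenever a minimal solution exists. Every map with
$$A\preccurlyeq B\ \Leftrightarrow\ \varphi(A)\le\varphi(B)\qquad\text{for all }A,B\in\mathcal A\tag{2}$$
is a reduction. The maps $E_L$ are affine in the position, so they are quasiconvex whenever they are reductions.

Our main tool is the *comparison set*
$$D(A,B):=\{d\in\mathbb{R}^m\mid A\preccurlyeq B+d\}.$$
It is closed because $A+C$ and $B-C$ are closed, and it satisfies $D(A+y,B+z)=D(A,B)+y-z$. Theorem 2.1 shows $D(A,A)=C$. With (1) and transitivity we obtain, for $M\ge d_H(A,B)$,
$$Me+C\ \subset\ D(A,B)=D(A,B)+C\ \subset\ -Me+C.\tag{3}$$

Let $\delta_{A,B}$ denote $\alpha_A-\alpha_B$ if $\star=l$, $\omega_A-\omega_B$ if $\star=u$, and the maximum of these two functions if $\star=s$. Then
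$$E_L(A)\le E_L(B+d)\ \Leftrightarrow\ \langle\ell,d\rangle\ge\delta_{A,B}(\ell)\ \text{ for all }\ell\in L.\tag{4}$$
For convex $A$ and $B$, Theorem 2.1 becomes
$$D(A,B)=\{d\mid\langle\ell,d\rangle\ge\delta_{A,B}(\ell)\text{ for all }\ell\in\Lambda\}.\tag{5}$$

Finally, we call $\mathcal K$ *definable* if $\mathcal K=\{K_\theta\mid\theta\in\Theta\}$ with $\Theta\subset\mathbb{R}^q$, where the set $\{(\theta,y)\mid\theta\in\Theta,\ y\in K_\theta\}$ is definable in an o-minimal expansion of the real field [13]. This includes all semialgebraic families, for instance the ellipsoids and the polytopes with a bounded number of vertices. We use two facts. Sets described by first-order formulas in definable sets are definable. A countable definable set is finite, because each of its coordinate projections is a finite union of points and intervals.

## 3 Families of shapes which admit a reduction

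Balls and boxes are each reducible by [2]. The first example shows that they cannot be mixed.

**Example 3.1.** *Let $m\ge2$, $C=\mathbb{R}^m_+$, $\star=s$, and $\mathcal K=\{\mathbb{B},Q\}$ with $Q:=[-1,1]^m$. For $\ell\in\Lambda$ we have*
$$\delta_{\mathbb{B},Q}(\ell)=\delta_{Q,\mathbb{B}}(\ell)=\langle\ell,1_m\rangle-\|\ell\|=\alpha_{\mathbb{B}+1_m}(\ell).$$
*Hence* (5) *gives $D(\mathbb{B},Q)=D(Q,\mathbb{B})=1_m+\mathbb{B}+\mathbb{R}^m_+$. This set is not a polyhedron, and Lemma 3.4 below yields $\kappa^s(\mathcal K)=\infty$.*

### 3.1 Arbitrary compact shapes

We first show that every reduction nearly satisfies (2). For bijective transformations of vector problems there is a related result of Neussel and Stein, see the account in [10].

**Lemma 3.2.** *Let $\varphi$ be a reduction and $A,B\in\mathcal A$.*

*(i) If $A\preccurlyeq B$, then $\varphi(A)\le\varphi(B+\varepsilon e)$ for all $\varepsilon>0$. In particular, $\varphi(A)\le\varphi(B+d)$ for all $d\in\operatorname{int}D(A,B)$.*

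*(ii) If $\varphi(A)\le\varphi(B)$, then $A\preccurlyeq B$.*

*Proof.* Problems with two feasible points show that, for all $A',B'\in\mathcal A$,
$$A'\preccurlyeq B'\text{ and }B'\not\preccurlyeq A'\quad\Leftrightarrow\quad\varphi(A')\le\varphi(B')\text{ and }\varphi(A')\ne\varphi(B').\tag{6}$$
Let $A\preccurlyeq B$. Then $A\preccurlyeq B+\varepsilon e$. The relation $B+\varepsilon e\preccurlyeq A$ would give $-\varepsilon e\in D(B,B)=C$, which is false. So (6) proves (i).

In particular, $\varphi(B)\le\varphi(B+\varepsilon e)$ and these two vectors differ. If $\varphi(A)\le\varphi(B)$, then (6) yields $A\preccurlyeq B+\varepsilon e$ for all $\varepsilon>0$. Since $D(A,B)$ is closed, (ii) follows. □

The next configuration is the standard example of dimension theory [1]. Its occurrence in inclusion orders, for instance of discs, is well known [12].

**Lemma 3.3.** *Let $A_1,\dots,A_n,B_1,\dots,B_n\in\mathcal A$ be such that $A_i\preccurlyeq B_j$ holds if and only if $i\neq j$. Then $\kappa^\star(\mathcal K)\ge n$.*

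*Proof.* Let $\varphi$ be a reduction. As comparison sets are closed, there is $\varepsilon>0$ with $A_i\not\preccurlyeq B_i':=B_i+\varepsilon e$ for all $i$. By Lemma 3.2 we have $\varphi(A_i)\le\varphi(B_j')$ for $i\ne j$, and for each $i$ there is an index $t(i)$ with $\varphi_{t(i)}(A_i)>\varphi_{t(i)}(B_i')$. If $t(i)=t(j)=t$ for some $i\neq j$, then
$$\varphi_t(A_i)>\varphi_t(B_i')\ge\varphi_t(A_j)>\varphi_t(B_j')\ge\varphi_t(A_i),$$
which is impossible. Hence $\varphi$ has at least $n$ components. □

Polyhedra are understood to be convex. In the following lemma convexity is part of the conclusion. The midpoint argument in its proof is close to the hiding set bound of [9].

**Lemma 3.4.** *If $\kappa^\star(\mathcal K)=k<\infty$, then $D(A,B)$ is a polyhedron with at most $k$ facets for all $A,B\in\mathcal A$. In particular, $C$ is polyhedral.*

*Proof.* Put $D:=D(A,B)$. By (3), the number $g(u):=\min\{t\mid u+te\in D\}$ exists for every $u\in e^\perp$, and $D=\{u+te\mid u\in e^\perp,\ t\ge g(u)\}$. Since $e+\mathbb{B}\subset C$, the function $g$ is Lipschitz continuous.

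Suppose that $D$ is not convex. Then there are $u^0,u^1\in e^\perp$ such that, with $G(s):=g(u^0+s(u^1-u^0))$, the function
$$\gamma(s):=G(s)-(1-s)G(0)-sG(1)$$
has a positive maximum on $[0,1]$. Choose $\eta>0$ smaller than this maximum. Then $\gamma(s)+\eta s^2$ attains its maximum over $[0,1]$ at some $s_0\in(0,1)$. With $a:=G(1)-G(0)-2\eta s_0$ and $h_0:=\min\{s_0,1-s_0\}$ it follows that
$$G(s_0+h)\le G(s_0)+ah-\eta h^2\qquad\text{for }|h|\le h_0.$$
Let $\bar d:=u^0+s_0(u^1-u^0)+G(s_0)e$ and $v:=u^1-u^0+ae$. Then $\bar d+hv-\eta h^2e\in D$ for $|h|\le h_0$, whereas $\bar d-\varepsilon e\notin D$ for all $\varepsilon>0$.

Given $n$, put $h:=h_0/n$ and
$$A_i:=A+ihv,\qquad B_i:=B+\bar d+ihv-\eta h^2e\qquad(i=1,\dots,n).$$
We have $A_i\preccurlyeq B_j$ if and only if $\bar d+(j-i)hv-\eta h^2e\in D$. This fails for $i=j$, and it holds for $i\ne j$ because $(j-i)^2\ge1$. For $n>k$ this contradicts Lemma 3.3. So $D$ is convex.

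By (3), $D$ has interior points and all its inner normals lie in $C^\star$. We scale them to lie in $\Lambda$. Let $d^1,\dots,d^n$ be boundary points at which the normal is unique, and let these normals be pairwise different. For $i\ne j$ the point $\frac12(d^i+d^j)$ is interior, since a supporting hyperplane through it would support $D$ at both $d^i$ and $d^j$. For small $\varepsilon>0$ the sets
$$A_i:=A-\tfrac12d^i,\qquad B_i:=B+\tfrac12d^i-\varepsilon e$$
therefore satisfy the assumption of Lemma 3.3, and so $n\le k$.

A closed convex set with interior points is the intersection of its supporting half-spaces at the boundary points with a unique normal [11, Theorem 18.8]. Hence $D$ is an intersection of at most $k$ half-spaces. The last assertion follows from $C=D(A,A)$. □

If $D(A,B)$ is a polyhedron, we denote by $N(A,B)\subset\Lambda$ the set of its inner facet normals. This set does not change when $A$ or $B$ is translated. If all comparison sets are polyhedra, we put
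$$N^+(K):=\bigcup_{B\in\mathcal A}N(K,B),\qquad N^-(K):=\bigcup_{A\in\mathcal A}N(A,K),\qquad N(\mathcal K):=\bigcup_{A,B\in\mathcal A}N(A,B).$$

For finitely many shapes the condition of Lemma 3.4 is also sufficient. The objectives are modelled on the classical embedding of a metric space by distance functions.

**Theorem 3.5.** *A finite family $\mathcal K$ of compact shapes has a reduction if and only if $D(K,K')$ is a polyhedron for all $K,K'\in\mathcal K$.*

*Proof.* Necessity is Lemma 3.4. For sufficiency, note that $N(\mathcal K)$ is finite, and define
$$\varphi_{K,\nu}(A):=-\min\{\langle\nu,d\rangle\mid d\in D(K,A)\}\qquad(K\in\mathcal K,\ \nu\in N(\mathcal K)).$$
These numbers are finite by (3). If $A\preccurlyeq B$, then $D(K,A)\subset D(K,B)$ for all $K$, and so $\varphi(A)\le\varphi(B)$.

Conversely, let $\varphi(A)\le\varphi(B)$ and write $A=K+y$. From $D(K,A)=C-y$ we get $\varphi_{K,\nu}(A)=\langle\nu,y\rangle$. Thus $-y$ satisfies every facet inequality of $D(K,B)$, which means $A\preccurlyeq B$. Hence (2) holds. □

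For infinite families we have to relate the facets of different comparison sets. The next lemma shows that their normals cannot vary continuously with the shapes.

**Lemma 3.6.** *Let $\kappa^\star(\mathcal K)=k<\infty$.*

*(i) For every $K\in\mathcal K$, each of the sets $N^+(K)$ and $N^-(K)$ has at most $k$ elements.*

*(ii) The set $N(\mathcal K)$ is countable.*

*(iii) If $\mathcal K$ is definable, then $N(\mathcal K)$ is finite.*

*Proof.* (i) For pairwise different $\nu^1,\dots,\nu^n\in\Lambda$, the unit vectors $u^i:=\nu^i/\|\nu^i\|$ are pairwise different, and so
$$\langle\nu^i,u^i-u^j\rangle>0\qquad\text{for }i\ne j.\tag{7}$$
Suppose $\nu^i\in N(K,B_i)$ for all $i$. After translating $B_i$, the origin lies in the relative interior of the corresponding facet. There is then $\rho>0$ such that $D(K,B_i)$ and $\{d\mid\langle\nu^i,d\rangle\ge0\}$ coincide in $\rho\mathbb{B}$ for all $i$. Put $y^i:=\rho u^i/4$. By (7), for small $\varepsilon>0$ we have $y^i-y^j-\varepsilon e\in D(K,B_i)$ if and only if $i\ne j$. Lemma 3.3, applied to the sets $K+y^i$ and $B_i+y^i-\varepsilon e$, gives $n\le k$.

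If instead $\nu^i\in N(A_i,K)$, we make the same choices for $D(A_i,K)$ and apply Lemma 3.3 to the sets $A_i-y^i+\varepsilon e$ and $K-y^i$.

(ii) The nonempty compact sets form a separable metric space with respect to $d_H$, so $\mathcal K$ has a countable dense subfamily $\mathcal K_0$. By (i) it suffices to show that every $\nu\in N(A,B)$ with $A,B\in\mathcal K$ belongs to $N^+(A')$ for some $A'\in\mathcal K_0$.

Let $\bar d$ be in the relative interior of the facet of $D(A,B)$ with normal $\nu$, and let $\beta(\mu):=\inf\{\langle\mu,d\rangle\mid d\in D(A,B)\}$ for $\mu\in\Lambda$. Since $\nu$ is the only normal at $\bar d$, we have $\langle\mu,\bar d\rangle>\beta(\mu)$ for $\mu\ne\nu$. The set $N^-(B)$ is finite, so there is $\varepsilon>0$ with
$$\langle\mu,\bar d\rangle>\beta(\mu)+3\varepsilon\qquad\text{for all }\mu\in N^-(B)\setminus\{\nu\}.\tag{8}$$
Choose $A'\in\mathcal K_0$ with $d_H(A,A')\le\varepsilon$. By (1),
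$$D(A,B)+\varepsilon e\subset D(A',B)\subset D(A,B)-\varepsilon e.$$
The second inclusion shows $\bar d-2\varepsilon e\notin D(A',B)$. Hence this point violates a facet inequality of $D(A',B)$, with some normal $\mu\in N(A',B)\subset N^-(B)$. The first inclusion then gives $\langle\mu,\bar d\rangle-2\varepsilon<\beta(\mu)+\varepsilon$. By (8) we have $\mu=\nu$, and thus $\nu\in N^+(A')$.

(iii) The cone $C$ is polyhedral by Lemma 3.4 and hence definable. A vector $\nu\in\Lambda$ belongs to $N(\mathcal K)$ if and only if there are $\theta,\theta'\in\Theta$, $\bar d\in\mathbb{R}^m$ and $\rho>0$ such that
$$\forall z\in\rho\mathbb{B}:\quad K_\theta\preccurlyeq K_{\theta'}+\bar d+z\ \Leftrightarrow\ \langle\nu,z\rangle\ge0.$$
This is a first-order condition. So $N(\mathcal K)$ is definable, and by (ii) it is finite. □

For quasiconvex reductions we get a uniform bound without any assumption on the family.

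**Lemma 3.7.** *If $\mathcal K$ has a quasiconvex reduction $\varphi$ with $k$ components, then $|N(\mathcal K)|\le k$.*

*Proof.* Let $\nu^i\in N(A_i,B_i)$, $i=1,\dots,n$, be pairwise different. We may assume that the origin is in the relative interior of the corresponding facet of $D_i:=D(A_i,B_i)$. Let $M\ge d_H(B_i,B_j)$ for all $i,j$. By (7), the points $y^i:=-R\nu^i/\|\nu^i\|$ satisfy, for large $R$,
$$\langle\nu^i,y^j-y^i\rangle>M+2\qquad\text{for }i\ne j.\tag{9}$$

We have $-\varepsilon e\notin D_i$ for all $\varepsilon>0$, and $\varphi$ has finitely many components. By Lemma 3.2(ii) there is therefore an index $t(i)$ such that
$$G_i:=\{z\mid\varphi_{t(i)}(B_i+y^i+z)<\varphi_{t(i)}(A_i+y^i)\}$$
contains $-\varepsilon e$ for arbitrarily small $\varepsilon>0$. The set $G_i$ is convex by quasiconvexity, and it is disjoint from $\operatorname{int}D_i$ by Lemma 3.2(i). A hyperplane separating these two sets contains the origin, which lies in both closures. It supports $D_i$ at the origin and thus has the normal $\nu^i$. Consequently $\langle\nu^i,z\rangle\le0$ for all $z\in G_i$.

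Suppose that $t(i)=t(j)=t$ with $i\ne j$. By (9), $y^j-y^i-(M+2)e\notin G_i$. Choose $\varepsilon\in(0,1]$ with $-\varepsilon e\in G_j$. Then
$$\varphi_t(A_i+y^i)\le\varphi_t\big(B_i+y^j-(M+2)e\big)\le\varphi_t(B_j+y^j-\varepsilon e)<\varphi_t(A_j+y^j),$$
where the middle inequality follows from (1) and Lemma 3.2(i). Exchanging $i$ and $j$ gives the opposite strict inequality. Hence the indices $t(i)$ are pairwise different, and $n\le k$. □

### 3.2 Convex shapes

In this subsection all shapes are convex. Let $\Gamma(\mathcal K)$ be the set of all $\nu\in\Lambda$ such that, for some $K\in\mathcal K$, the minimizers of $\langle\nu,\cdot\rangle$ over $K+C$ or its maximizers over $K-C$ form a set of dimension $m-1$. Thus $\Gamma(\mathcal K)$ collects the facet directions of the individual sets $K\pm C$.

**Lemma 3.8.** *Let $A,B\in\mathcal A$, let $D(A,B)$ be a polyhedron, and let $\nu\in N(A,B)$. Then the corresponding facet inequality is $\langle\nu,d\rangle\ge\delta_{A,B}(\nu)$, and $\nu\in\Gamma(\mathcal K)$.*

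*Proof.* Let $P$ be the facet and $\bar d$ a point of its relative interior. The continuous function $\ell\mapsto\langle\ell,\bar d\rangle-\delta_{A,B}(\ell)$ is nonnegative on the compact set $\Lambda$. It has a zero, since otherwise $\bar d$ would be an interior point by (5). Every zero is an inner normal at $\bar d$ and hence equals $\nu$. This proves the first assertion.

Suppose that $\star\in\{l,s\}$ and $\delta_{A,B}(\nu)=\alpha_A(\nu)-\alpha_B(\nu)$. Choose $b\in B$ with $\langle\nu,b\rangle=\alpha_B(\nu)$. Then $b+P\subset A+C$, and $\langle\nu,\cdot\rangle$ equals $\alpha_A(\nu)$ on $b+P$. So $b+P$ consists of minimizers over $A+C$.

Otherwise $\star\in\{u,s\}$ and $\delta_{A,B}(\nu)=\omega_A(\nu)-\omega_B(\nu)$. Choose $a\in A$ with $\langle\nu,a\rangle=\omega_A(\nu)$. Then $a-P$ consists of maximizers over $B-C$. In both cases $\nu\in\Gamma(\mathcal K)$, because $P$ has dimension $m-1$. □

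We can now prove the main result.

**Theorem 3.9.** *Let $\mathcal K$ be a family of compact convex shapes and $\star\in\{l,u,s\}$. The following statements are equivalent:*

*(a) $E_L$ is a reduction for some finite set $L\subset\Lambda$.*

*(b) There is a quasiconvex reduction.*

*(c) All comparison sets are polyhedra, and $N(\mathcal K)$ is finite.*

*If $\mathcal K$ is definable, or if $\Gamma(\mathcal K)$ is finite, they are also equivalent to*

*(d) There is a reduction.*

*If (c) holds, then $E_L$ is a reduction if and only if $L\supset N(\mathcal K)$. Moreover, the least number of objectives of a quasiconvex reduction equals $|N(\mathcal K)|$ for $\star\in\{l,u\}$, and it lies between $|N(\mathcal K)|$ and $2|N(\mathcal K)|$ for $\star=s$.*

*Proof.* Clearly (a) implies (b), and (b) implies (d). By Lemmas 3.4 and 3.7, (b) implies (c).

Assume (c), and let $L\supset N(\mathcal K)$ be finite. If $A\preccurlyeq B$, then $E_L(A)\le E_L(B)$ by Theorem 2.1. If $E_L(A)\le E_L(B)$, then (4) and Lemma 3.8 show that the origin satisfies all facet inequalities of $D(A,B)$, so $A\preccurlyeq B$. Hence $E_L$ satisfies (2), and (a) follows.

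Assume (d). All comparison sets are polyhedra by Lemma 3.4. If $\mathcal K$ is definable, then $N(\mathcal K)$ is finite by Lemma 3.6(iii). If $\Gamma(\mathcal K)$ is finite, we use the inclusion $N(\mathcal K)\subset\Gamma(\mathcal K)$ from Lemma 3.8. In both cases (c) holds.

Now let $E_L$ be any reduction. By Theorem 2.1 and Lemma 3.2(ii) it satisfies (2). Then (4) describes each $D(A,B)$ by finitely many inequalities with normals in $L$. Every facet normal of a full-dimensional polyhedron occurs in such a description, so $N(\mathcal K)\subset L$. The bounds on the number of objectives follow from Lemma 3.7 and the choice $L=N(\mathcal K)$. □

In general (d) does not imply (a). The following family needs infinitely many linear functionals, although six nonlinear objectives suffice. The two shifted partitions used in it go back to the shifting technique of [6].

**Example 3.10.** Let $C=\mathbb{R}^2_+$ and $\star=s$. For $j\ge1$ put
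$$T_j:=[0,1]\times[0,1/j],\qquad T_j':=\operatorname{conv}\{(0,0),(1,0),(0,1/j)\},$$
$$Z_1:=\{0\},\qquad Z_{j+1}:=Z_j+T_j+T_j'+[0,2]^2.$$
Let $\mathcal K$ consist of all polygons $K_j:=Z_j+T_j$ and $K_j':=Z_j+T_j'$. These two shapes and their translates are said to have level $j$. The two shapes have the same bounding box $[0,w^j]$. Every shape contains the origin, so its function $\alpha$ vanishes on $\Lambda$.

*The comparison sets.* If $K$ has level $i$ and $\tilde K$ has level $j>i$, where $K,\tilde K\in\mathcal K$, then $\tilde K=K+W$. Here $W$ is a polygon which contains the origin and has the bounding box $[0,w^j-w^i]$, and $w^j-w^i\ge(2,2)$. Hence $\delta_{K,\tilde K}=0$ and $\delta_{\tilde K,K}=\omega_W$ on $\Lambda$. Within one level we have $\delta_{K_j',K_j}=0$ and $\delta_{K_j,K_j'}(\ell)=\min\{\ell_1,\ell_2/j\}$. By (5),
$$D(K,\tilde K)=D(K_j',K_j)=\mathbb{R}^2_+,\qquad D(\tilde K,K)=w^j-w^i+\mathbb{R}^2_+,$$
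$$D(K_j,K_j')=\{d\in\mathbb{R}^2_+\mid d_1+jd_2\ge1\}.$$
Thus $N(\mathcal K)$ is infinite, and (a), (b) and (c) fail.

Call a pair $(A,B)$ exceptional if $A=K_j+y$ and $B=K_j'+y+d$ with $d\ge0$ and $d_1+jd_2<1$. The formulas show that $A\preccurlyeq B$ if and only if $E(A)\le E(B)$ and $(A,B)$ is not exceptional.

*The reduction.* Let $\sigma(A)$ be the sum of the four entries of $E(A)$, and let
$$\psi(K_j+y):=y_1+jy_2,\qquad\psi(K_j'+y):=y_1+jy_2-1.$$
We define $\varphi$ by the four entries of $E$ together with
$$\varphi_{5+h}(A):=4\left\lfloor\frac{\sigma(A)+2h}{4}\right\rfloor+\arctan\psi(A),\qquad h\in\{0,1\}.$$

Let $A\preccurlyeq B$. If the levels are equal, then $\sigma(A)\le\sigma(B)$ and $\psi(A)\le\psi(B)$. If they differ, then one corner of the bounding box increases by at least $(2,2)$ and the other does not decrease. So $\sigma(B)\ge\sigma(A)+4$, and the first term of $\varphi_{5+h}$ increases by at least $4>\pi$. In both cases $\varphi(A)\le\varphi(B)$.

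Now let $(A,B)$ be exceptional. Then $\psi(B)<\psi(A)$ and $0\le\sigma(B)-\sigma(A)<2$. The interval $(\sigma(A),\sigma(B)]$ contains at most one even integer, so for some $h$ the two floor terms agree. For this $h$ we have $\varphi_{5+h}(B)<\varphi_{5+h}(A)$. Hence (2) holds, and $\kappa^s(\mathcal K)\le6$.

### 3.3 Strictly convex shapes and scaled shapes

By Lemma 3.4 only polyhedral cones remain to be considered. Let $C$ have $p$ facets, with the set of inner normals $L_C=\{\ell^1,\dots,\ell^p\}\subset\Lambda$. Let $w(\mathcal K)$ be the number of indices $i$ for which the width $\omega_K(\ell^i)-\alpha_K(\ell^i)$ is not the same for all $K\in\mathcal K$. The following lower bound needs no convexity.

**Lemma 3.11.** *For every family of compact shapes, $\kappa^l(\mathcal K)\ge p$, $\kappa^u(\mathcal K)\ge p$ and $\kappa^s(\mathcal K)\ge p+w(\mathcal K)$.*

*Proof.* The first two bounds follow from Lemma 3.4 and $D(K,K)=C$. Let $\star=s$. Choose $v^i$ in the relative interior of the facet of $C$ with normal $\ell^i$. Then $v^i+v^j\in\operatorname{int}C$ for $i\ne j$.

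If the width in direction $\ell^i$ is constant, take any $X_i\in\mathcal A$ and $Y_i:=X_i-e$. Otherwise take $X_i,Y_i\in\mathcal A$ with
$$\alpha_{X_i}(\ell^i)<\alpha_{Y_i}(\ell^i)\le\omega_{Y_i}(\ell^i)<\omega_{X_i}(\ell^i).$$
For $\tau>0$ consider the pair $(X_i-\tau v^i,\ Y_i+\tau v^i)$ for every $i$. Add the pair $(Y_i-\tau v^i,\ X_i+\tau v^i)$ for every $i$ with nonconstant width. This gives $p+w(\mathcal K)$ pairs.

Since $\langle\ell^i,v^i\rangle=0$, Theorem 2.1 shows that in no pair the first set is $\preccurlyeq$ the second. However, the first set of each pair is $\preccurlyeq$ the second set of every other pair if $\tau$ is large. For two pairs with the same index this follows from $v^i\in C$. For different indices it follows from (3) and $v^i+v^j\in\operatorname{int}C$. Lemma 3.3 completes the proof. □

We call a compact convex set $K$ *strictly convex* if every nonzero linear functional has exactly one minimizer over $K$. Singletons are included. For such a set and $\nu\in\Lambda$, the minimizers of $\langle\nu,\cdot\rangle$ over $K+C$ form a translate of $C\cap\nu^\perp$, and the maximizers over $K-C$ form a translate of $-(C\cap\nu^\perp)$. Hence $\Gamma(\mathcal K)\subset L_C$ for every family of strictly convex shapes. For $C=\mathbb{R}^m_+$ this inclusion remains true if boxes are added.

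**Theorem 3.12.** *Let $C$ be polyhedral with $p$ facets. Let $\mathcal K$ be a family of strictly convex shapes, or more generally of compact convex shapes with $\Gamma(\mathcal K)\subset L_C$. Then exactly one of the following holds:*

*(i) $E_{L_C}$ is a reduction. In this case $\kappa^\star(\mathcal K)=p$ if $\star\in\{l,u\}$, and $\kappa^\star(\mathcal K)=p+w(\mathcal K)$ if $\star=s$.*

*(ii) There is no reduction with finitely many objectives.*

*Proof.* Suppose that a reduction exists. Lemmas 3.4 and 3.8 give $N(\mathcal K)\subset L_C$, so $E_{L_C}$ is a reduction by Theorem 3.9. For $\star\in\{l,u\}$ it has $p$ components. For $\star=s$ we may omit $\omega_A(\ell^i)$ whenever it differs from $\alpha_A(\ell^i)$ by a constant, which leaves $p+w(\mathcal K)$ components. By Lemma 3.11 these numbers are optimal. □

For the componentwise ordering, the alternative is decided by an explicit inequality.

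**Corollary 3.13.** *Let $C=\mathbb{R}^m_+$ and let $\mathcal K$ be as in Theorem 3.12. A reduction exists if and only if*
$$\delta_{K,K'}(\ell)\le\sum_{i=1}^m\ell_i\,\delta_{K,K'}(e^i)\qquad\text{for all }K,K'\in\mathcal K,\ \ell\in\Lambda.\tag{10}$$
*For $\star=l$ this means that all sets $K+\mathbb{R}^m_+$ are translates of each other. For $\star=u$ it means the same for the sets $K-\mathbb{R}^m_+$.*

*Proof.* Let $d^0:=(\delta_{K,K'}(e^i))_{i=1}^m$. By (4) and Lemma 3.2(ii), $E$ is a reduction if and only if $D(K,K')=d^0+\mathbb{R}^m_+$ for all $K,K'$. By (5) this equality is equivalent to $d^0\in D(K,K')$, which is (10). Now apply Theorem 3.12.

For $\star\in\{l,u\}$ we have $\delta_{K',K}=-\delta_{K,K'}$. So (10) says that $\delta_{K,K'}$ is linear on $\Lambda$. By Theorem 2.1 this is the stated condition. □

**Example 3.14.** *Let $m\ge2$ and $C=\mathbb{R}^m_+$.*

*(i) Let $\mathcal K$ be a family of balls in which at least two radii occur. Then $\kappa^s(\mathcal K)=2m$ by Theorems 2.2 and 3.12. On the other hand, $\kappa^l(\mathcal K)=\kappa^u(\mathcal K)=\infty$, because the Euclidean norm is not linear on $\Lambda$.*

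*(ii) Let $\mathcal K=\{P^{1/2}\mathbb{B}\mid P\in\mathcal P\}$ be a family of ellipsoids, where $\mathcal P$ is any nonempty set of symmetric positive definite matrices. For $\star=s$ a reduction exists if and only if*
$$\left|\sqrt{\ell^\top P\ell}-\sqrt{\ell^\top P'\ell}\right|\le\sum_{i=1}^m\ell_i\left|\sqrt{P_{ii}}-\sqrt{P'_{ii}}\right|\qquad\text{for all }P,P'\in\mathcal P,\ \ell\in\mathbb{R}^m_+.$$
*In particular, two different matrices with the same diagonal exclude every reduction. Such matrices occur among the rotations of any ellipsoid which is not a ball: take a rotated copy with $P_{12}\ne0$ and reflect it in the first coordinate.*

The next theorem gives a large class for which the bounding box does work, also without convexity.

**Theorem 3.15.** *Let $C=\mathbb{R}^m_+$ and $\star=s$. Let $H\subset\mathbb{R}^m$ be nonempty and compact with bounding box $[a,b]$, and let*
$$F(x):=\{c(x)\}+\operatorname{diag}(r(x))\,H$$
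*with $c\colon S\to\mathbb{R}^m$ and $r\colon S\to\mathbb{R}^m_+$. Then the minimal solutions of* (SOP) *are the efficient solutions for the objectives*
$$c_i(x)+r_i(x)a_i,\qquad c_i(x)+r_i(x)b_i\qquad(i=1,\dots,m).$$
*For $\mathcal K=\{\operatorname{diag}(r)H\mid r\in\mathbb{R}^m_+\}$ we have $\kappa^s(\mathcal K)=m+|\{i\mid a_i<b_i\}|$.*

*Proof.* The objectives are the entries of $E(F(x))$. Let $A=\operatorname{diag}(r)H+c$ and $B=\operatorname{diag}(r')H+c'$. By Theorem 2.1, $A\preccurlyeq^sB$ implies $E(A)\le E(B)$.

Conversely, let $E(A)\le E(B)$. For each $i$, the inequality $c_i+r_it\le c_i'+r_i't$ holds at $t=a_i$ and at $t=b_i$, and hence on $[a_i,b_i]$. Therefore $c+\operatorname{diag}(r)h\le c'+\operatorname{diag}(r')h$ for every $h\in H$, which gives both $A\preccurlyeq^lB$ and $A\preccurlyeq^uB$. So $E$ satisfies (2). If $a_i=b_i$, the two objectives with index $i$ coincide. The formula for $\kappa^s(\mathcal K)$ now follows from Lemma 3.11. □

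Theorem 2.2 is the case $H=\mathbb{B}$ and $r_1=\dots=r_m$.

## 4 Consequences for test instances

We take $C=\mathbb{R}^m_+$ and $\star=s$ and describe two kinds of instances with known solution sets.

In [2, Section 4], problems with $2m$ objectives are turned into box-valued instances, and problems with $m$ objectives into ball-valued ones. By Theorem 3.15, a problem with $2m$ objectives can be realized with any compact set $H$ whose bounding box is $[0,1]^m$. Let $f\colon S\to\mathbb{R}^{2m}$ satisfy $f_i\le f_{m+i}$ for $i=1,\dots,m$. For bounded $f$ this can be arranged by adding constants. With
$$c_i:=f_i,\qquad r_i:=f_{m+i}-f_i,\tag{11}$$
the minimal solutions for $F=\{c\}+\operatorname{diag}(r)H$ are the efficient solutions for $f$.

**Example 4.1.** *Let $m=2$, $S=[0,1]^n$ and $z^1,\dots,z^4\in S$. Put $f_i(x):=\|x-z^i\|^2$ for $i=1,2$ and $f_i(x):=\|x-z^i\|^2+n$ for $i=3,4$. The efficient set is $\operatorname{conv}\{z^1,\dots,z^4\}$. Indeed, each point of this set is the unique minimizer of a weighted sum of the objectives, and every other point is dominated by its projection onto the set.*

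*Define $c$ and $r$ by* (11)*. Then the same polytope is the set of minimal solutions of* (SOP) *for every compact set $H$ with bounding box $[0,1]^2$. So $H$ can be varied among finite sets, curves and nonconvex regions without changing the solution set.*

All these instances are solved correctly by a method which looks only at bounding boxes. To test whether an algorithm really compares sets, one can use the irreducible family of Example 3.1.

**Example 4.2.** *Let $m=2$, $0<\eta<\sqrt2-1$ and $S=\{-1\}\cup[0,\pi/2]$. With $u(x):=(\cos x,\sin x)^\top$ and $c(x):=1_2-(1+\eta)u(x)$, define*
$$F(-1):=\mathbb{B},\qquad F(x):=[-1,1]^2+c(x)\quad\text{for }x\in[0,\pi/2].$$

*The squares are pairwise incomparable, because $c_1$ is strictly increasing and $c_2$ is strictly decreasing. Let $D=1_2+\mathbb{B}+\mathbb{R}^2_+$ be the comparison set from Example 3.1. We have $c(x)\notin D$, since $\langle u(x),c(x)-1_2\rangle<-1$. We also have $-c(x)\notin D$, since $D\subset\mathbb{R}^2_+$ and $c(x)$ has a positive entry. Hence every feasible point is a minimal solution.*

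*Now let $L\subset\Lambda$ be finite, and let $x\in[0,\pi/2]$ satisfy $(1+\eta)\langle\ell,u(x)\rangle<\|\ell\|$ for all $\ell\in L$. Then $\langle\ell,c(x)\rangle>\langle\ell,1_2\rangle-\|\ell\|$ for all $\ell\in L$. So $E_L(F(-1))$ is smaller than $E_L(F(x))$ in every entry, and $x$ is not efficient for $E_L\circ F$. For fixed $L$ and sufficiently small $\eta$, this discretization therefore loses all minimal solutions in $[0,\pi/2]$ outside any prescribed neighbourhood of the finitely many angles of $L$.*
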